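\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pk}{\mathcal{P}_\kappa}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On standard symmetric eigenvalue formulations of the generalized
singular value decomposition of a large matrix pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual eigenvalue formulations of the generalized singular value
decomposition (GSVD) are matrix pencils that either contain a cross product or
are not definite. We show that, up to an exponentially small error, the GSVD is
a \emph{standard symmetric} eigenvalue problem. Let $A$ and $B$ be $m\times n$
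and $p\times n$ with $m,p\ge n$, and let the singular values of the stacked
matrix lie in $[1/\kappa,1]$ for a known $\kappa$. For each $k$ we construct a
real symmetric matrix of order $(4k+1)(m+p+n)$ whose blocks are scalar multiples
of $I$, $A$, $B$, $A^T$ and $B^T$. An eigensolver with backward error
$\epsilon<1/\kappa$ then gives every generalized singular value $\sigma\le1$ with
chordal error $\mathcal O(k^2(\kappa\epsilon)^{k/(k+1)})$, and exchanging $A$ and
$B$ gives the others. For $k\approx\log(1/(\kappa\epsilon))$ this is within a
factor $\mathcal O(k^2)$ of the worst error caused by perturbing the data by
$\epsilon$, however ill conditioned $A$ and $B$ are separately. The vectors of a
simple, nonzero, finite $\sigma$ are read from an eigenvector, with no solves
involving $A$ or $B$. Conversely, for $\kappa\ge2$, every normalized symmetric
matrix of order $N$ that is affine in $(A,B)$, and whose eigenvalues at fixed
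positions are decoded by one monotone function, has worst-case error at least a
constant times $(\kappa\epsilon)^{N/(N+n)}$. We also construct a standard
symmetric formulation for every symmetric pencil with a positive definite matrix
of known spectral bounds.

\medskip\noindent
\textbf{Keywords} Generalized singular value decomposition $\cdot$ standard
symmetric eigenvalue problem $\cdot$ cross product $\cdot$ perturbation analysis
$\cdot$ spectral factorization $\cdot$ lower bound

\medskip\noindent
\textbf{Mathematics Subject Classification} 65F15 $\cdot$ 65F35 $\cdot$ 15A18
$\cdot$ 15A22 $\cdot$ 15A42
\end{abstract}

\section{Introduction}\label{sec:intro}

The generalized singular value decomposition (GSVD), due to Van Loan \cite{vl}
and to Paige and Saunders \cite{ps}, extends the SVD to two matrices with a
common domain. It underlies general-form regularization, constrained least
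squares and discriminant analysis.

Let $A\in\R^{m\times n}$ and $B\in\R^{p\times n}$ with $m,p\ge n$, and suppose
that $C=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ has full column
rank. Then there are orthonormal vectors $u_1,\dots,u_n$, orthonormal vectors
$v_1,\dots,v_n$ and a basis $x_1,\dots,x_n$ of $\R^n$ such that
\begin{equation}\label{gsvd}
 Ax_i=\alpha_iu_i,\qquad Bx_i=\beta_iv_i,\qquad
 \alpha_i,\beta_i\ge0,\qquad \alpha_i^2+\beta_i^2=1 .
\end{equation}
The generalized singular values are $\sigma_i=\alpha_i/\beta_i\in[0,\infty]$,
labeled so that $\alpha_1\le\dots\le\alpha_n$. For $\kappa\ge1$, let $\Pk$ be the
set of pairs with
\begin{equation}\label{class}
 \|C\|\le1,\qquad \sigma_{\min}(C)\ge1/\kappa .
\end{equation}
Either or both of $A$ and $B$ may be rank deficient. On $\Pk$, a perturbation of
$C$ of small norm $\epsilon$ moves the $\sigma_i$ by $\mathcal O(\kappa\epsilon)$
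in the chordal metric \cite{paige,sun}. This order is attained by rotating
$(\alpha,\beta)$ in the pair $\kappa^{-1}(\alpha I,\beta I)$, so $\kappa\epsilon$
is the accuracy to aim for.

For the ordinary SVD there is an ideal formulation, the Jordan--Wielandt matrix
$\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$. It is symmetric
and linear in the data, and any backward stable symmetric eigensolver obtains the
singular values from it with full absolute accuracy. The analogues for the GSVD
\cite{hoch,lss} are the pencils
\begin{equation}\label{aug}
 \left(\begin{bmatrix}0&A\\A^T&0\end{bmatrix},
 \begin{bmatrix}I&0\\0&B^TB\end{bmatrix}\right)
 \quad\text{and}\quad
 \left(\begin{bmatrix}0&B\\B^T&0\end{bmatrix},
 \begin{bmatrix}I&0\\0&A^TA\end{bmatrix}\right).
\end{equation}
Huang and Jia \cite{hj} asked which of the two is the more accurate. Their bounds
for the values contain $\|x_i\|^2$, which can equal $\kappa^2$, and their bounds
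for the vectors contain $\|B^\dagger\|^2$ or $\|A^\dagger\|^2$. They obtained a
rule for choosing between the pencils when one of $A$ and $B$ is well
conditioned.

Zwaan \cite{zwaan} removed the cross products by passing to a larger pencil. That
pencil is indefinite and has nonreal eigenvalues, and Huang and Jia \cite{hj2}
point out the difficulty of designing a stable structure-preserving algorithm for
it. Methods that work on $A$ and $B$ directly, such as those of \cite{hj2,zha},
solve a least squares problem or a correction equation at every step. The
reduction to an ordinary SVD through a QR factorization of $C$ generally destroys
sparsity.

Behind the choice studied in \cite{hj} lies a more basic question: \emph{does the
GSVD have a Jordan--Wielandt matrix?} We mean a symmetric matrix, assembled from
$A$ and $B$ without products, inverses or factorizations, whose ordinary
eigenvalues give the $\sigma_i$ with an error of about $\kappa\epsilon$. An exact
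one does not exist (Proposition~\ref{prop:exact}). We prove that one exists to any
prescribed accuracy, and we determine how large it has to be. Given $\kappa$ and a
backward error $\epsilon<1/\kappa$, the results are as follows.
\begin{itemize}
\item A real symmetric matrix $H$ of order $(4k+1)(m+p+n)$, affine in $(A,B)$,
 gives all the $\alpha_i$ of every pair in $\Pk$ with absolute error at most
 $35k^2(\kappa\epsilon)^{k/(k+1)}$ (Theorem~\ref{thm:values}). With
 $k=\lceil\log_3(1/(\kappa\epsilon))\rceil$ the error is at most
 $35k^2\kappa\epsilon$.
\item With the latter $k$ and for $0<\sigma_i\le1$, an eigenvector of $H$ gives
 $u_i$, $v_i$ and $x_i$ with error $\mathcal O(k^2\kappa\epsilon/\gamma)$, where
 $\gamma$ is the gap and $x_i$ is measured in the norm $\|C\cdot\|$
 (Theorem~\ref{thm:vectors}).
\item For $\kappa\ge2$, no normalized affine symmetric formulation of order $N$,
 with fixed eigenvalue positions and a monotone recovery function, has an error
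 below $(\kappa\epsilon)^{N/(N+n)}/1600$ (Theorem~\ref{thm:lower}). For
 $m,p=\mathcal O(n)$ this determines the least order up to a constant factor over
 a range of accuracies (Corollary~\ref{cor:order}).
\item Every symmetric pencil $(K,M)$ with $\|K\|\le1$ and
 $\kappa^{-1}I\preceq M\preceq I$ has an explicit standard symmetric formulation
 of order $\mathcal O(nd\log(2\kappa))$, affine in $(K,M)$, with relative error
 at most $2\cdot9^{-d}$ in all eigenvalues (Theorem~\ref{thm:pencil}).
\end{itemize}

Several ingredients are known. The description of the $\sigma_i$ by the angles
between $\mathcal R(C)$ and a coordinate subspace is classical \cite{ps}, and
Ahammad \cite{aham} combines it with polynomial approximations of the projector
onto $\mathcal R(C)$ in a quantum algorithm. Producing a nonlinear function of a
matrix through auxiliary variables is the idea of Hamiltonian gadgets. Among
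recent works, \cite{bcr} transforms the eigenvalues of a Hermitian matrix in this
way, and \cite{hc} reduces the coupling strengths by extrapolation. The
factorization argument in Lemma~\ref{lem:real} is adapted from Grinshpan,
Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman \cite{gkvw}.

The main difficulty is that a standard eigenvalue problem puts the eigenvalue on
\emph{every} diagonal entry. A Schur complement that approximates a projector at
one shift therefore does so poorly at nearby shifts. The new ingredient is the
function \eqref{F}, which has the sign pattern of a symmetric Schur complement and
is exponentially accurate on a whole interval of shifts.

In Section~\ref{sec:values} we construct $H$ and analyze the values, and in
Section~\ref{sec:vectors} the vectors. Section~\ref{sec:lower} contains the lower
bounds and Section~\ref{sec:pencil} treats definite pencils.
Section~\ref{sec:choice} discusses practical choices, and Section~\ref{sec:concl}
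concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\ii=\sqrt{-1}$, $e_1$ is the first
coordinate vector, and $\lambda_j(\cdot)$ is the $j$th smallest eigenvalue of a
Hermitian matrix. For $a\ne0$ we set $\sin\angle(a',a)=\min_t\|a-ta'\|/\|a\|$. We
write $L=m+p+n$.

\section{A standard symmetric formulation and the accuracy of generalized
singular values}\label{sec:values}

Define the matrices of order $L$
\[
 D=\begin{bmatrix}0&C\\-C^T&0\end{bmatrix},\qquad
 E=\diag(I_m,0_p,I_n),\qquad G=E-\Pi,
\]
where $\Pi$ is the orthogonal projector onto the null space of $D$. The matrix $G$
carries the GSVD in the following way.

\begin{lemma}\label{lem:G}
In increasing order, the eigenvalues of $G$ are $-1$ ($p-n$ times),
$-\alpha_n,\dots,-\alpha_1$, $0$ ($m-n$ times), $\alpha_1,\dots,\alpha_n$ and $1$
($n$ times). A unit eigenvector for $\alpha_i$ is
\begin{equation}\label{ystar}
 y_i=\begin{bmatrix}\sqrt{(1+\alpha_i)/2}\;u_i\\ \sqrt{(1-\alpha_i)/2}\;v_i\\0
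 \end{bmatrix},\qquad\text{and}\qquad
 (I-\Pi)y_i=\sqrt{\frac{1+\alpha_i}2}\begin{bmatrix}Cx_i\\0\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $Cx_i$ form an orthonormal basis of $\mathcal R(C)$, so
$I-\Pi=\diag(\sum_iCx_i(Cx_i)^T,I_n)$. On the plane spanned by $(u_i;0;0)$ and
$(0;v_i;0)$, the matrix $G$ acts as
$\alpha_i\left[\begin{smallmatrix}\alpha_i&\beta_i\\\beta_i&-\alpha_i
\end{smallmatrix}\right]$. On the orthogonal complement of these planes it acts as
$0$, $-1$ and $1$ in the three blocks, respectively. The formulas \eqref{ystar}
follow from $\beta_i^2=(1-\alpha_i)(1+\alpha_i)$.
\end{proof}

The projector $\Pi$ is dense and depends nonlinearly on the data. Our task is to
obtain $G$ as a Schur complement of a matrix that is affine in $C$.

\subsection{Construction of the formulation}

Fix an integer $k\ge1$ and a number $0<\rho\le1$, and put
\begin{equation}\label{par}
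 h=\frac{\rho}{8k},\qquad \omega=\frac{\rho}{2k\kappa},\qquad
 \eta=h\omega=\frac{\rho^2}{16k^2\kappa},\qquad
 \delta=\Big(\frac{\rho^2}{3}\Big)^k .
\end{equation}
We start from the partial fraction expansion
\begin{equation}\label{r}
 r(t)=\prod_{j=1}^k\frac{j^2}{j^2+t}=\sum_{j=1}^kc_j\frac{j^2}{j^2+t},\qquad
 c_j=2(-1)^{j-1}\binom{2k}{k+j}\Big/\binom{2k}{k}.
\end{equation}
Here $\sum_jc_j=1$, and $\Gamma:=\sum_j|c_j|=4^k/\binom{2k}k-1\le2\sqrt k-1\le k$.
Hence
\begin{equation}\label{hG}
 h\Gamma\le\tfrac18,\qquad h\Gamma^2\le\tfrac12 .
\end{equation}
With $a_j=1/(2j)$ and $\nu_j=(1+s^2/j^2)^{1/2}$, define
\begin{align*}
 \chi(\mu)&=\prod_{j=1}^k\frac{\mu^2}{\mu^2-a_j^2},&
 \phi_j(\mu,s)&=\frac{s^2}{s^2+j^2(1-\mu^2)}=\frac{\nu_j^2-1}{\nu_j^2-\mu^2},\\
 g(\mu)&=\Gamma\sum_{j=1}^k\frac{|c_j|\,\mu}{1-4j^2\mu^2},&
 f(\mu)&=\frac\mu h+g(\mu),
\end{align*}
and
\begin{equation}\label{F}
 F(\mu,s)=hf(\mu)+h\Big(1-\sum_{j=1}^kc_j\phi_j(\mu,s)\Big)
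 +h\mu\chi(\mu)\sum_{j=1}^k|c_j|\phi_j(\mu,s).
\end{equation}
The second term of \eqref{F} distinguishes $s=0$ from large $s$, but half of its
residues have the wrong sign for a symmetric Schur complement. The third term
corrects these signs and is negligible for small $\mu$. Its own additional
residues are dominated by those of $g$, which does not depend on $s$. The next
lemma makes this precise.

\begin{lemma}\label{lem:F}
The function $F$ has the following properties.
\begin{enumerate}
\item[(i)] For real $s\ne0$,
\begin{equation}\label{pf}
 F(\mu,s)=\mu+h+\sum_{l=1}^{4k}\frac{w_l}{t_l-\mu},\qquad w_l>0,\qquad
 \sum_lw_l\le\frac{1+s^2}4,
\end{equation}
where the $t_l$ are the $4k$ distinct numbers $\pm a_j$, $\pm\nu_j$.
\item[(ii)] For $|\mu|\le2h$ and real $s$, we have $1\le hf'(\mu)\le19/9$ and
$1\le\partial_\mu F(\mu,s)\le4$.
\item[(iii)] For $|\mu|\le2h$, we have $F(\mu,0)=h(f(\mu)+1)$, and
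$|F(\mu,s)-hf(\mu)|\le h\delta$ for real $s$ with $|s|\ge2k/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The poles of $F(\cdot,s)$ are simple, and $F=\mu+h+\mathcal O(1/\mu)$ at
infinity. So the expansion in \eqref{pf} holds with some real weights $w_l$. Since
$\chi(\mu)=r(-1/(4\mu^2))$, relation \eqref{r} gives
\[
 \mu\chi(\mu)=\mu-\sum_{j,\pm}\frac{c_ja_j^2/2}{\pm a_j-\mu},\qquad
 g(\mu)=\sum_{j,\pm}\frac{\Gamma|c_j|a_j^2/2}{\pm a_j-\mu}.
\]
The weight of $F$ at $\pm a_i$ is therefore
\[
 \frac{ha_i^2}2\Big(\Gamma|c_i|-c_i\sum_j|c_j|\phi_j(a_i,s)\Big).
\]
As $0\le\phi_j(a_i,s)<1$, it is positive and at most twice the corresponding weight
of $hg$. These $2k$ weights sum to at most
$2h\Gamma\sum_i|c_i|a_i^2\le h\Gamma^2/2\le1/4$.

The weight at $\pm\nu_j$ is
\[
 h\,\frac{\nu_j^2-1}{2\nu_j}\big(|c_j|\nu_j\chi(\nu_j)\mp c_j\big),
\]
which is positive because $\nu_j>1$ and $\chi(\nu_j)>1$. Wallis' product gives
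$\chi(\nu_j)\le\chi(1)\le\pi/2<2$. Hence the two weights at $\pm\nu_j$ sum to at
most $2h|c_j|(\nu_j^2-1)$, and the sum over $j$ is at most $2h\Gamma s^2\le s^2/4$.

(ii) Let $|\mu|\le2h\le1/(4k)$, so that $4j^2\mu^2\le1/4$. The derivative of
$\mu/(1-4j^2\mu^2)$ lies in $[1,20/9]$. Thus $0\le hg'\le\frac{20}9h\Gamma^2\le10/9$,
which proves the bounds on $f'$ and settles the case $s=0$. For $s\ne0$ we have
$\partial_\mu F=1+\sum_lw_l/(t_l-\mu)^2$. The poles $\pm a_j$ contribute at most
$2hg'\le20/9$. Since $|\pm\nu_j-\mu|\ge\frac34\nu_j$, the poles $\pm\nu_j$
contribute at most $2h\Gamma\cdot\frac{16}9\le4/9$.

(iii) The first claim holds because $\phi_j(\mu,0)=0$. For $|s|\ge2k/\rho$,
\[
 0\le1-\sum_jc_j\phi_j=r\Big(\frac{s^2}{1-\mu^2}\Big)
 \le\Big(\frac ks\Big)^{2k}\le\Big(\frac{\rho^2}4\Big)^k\le\frac34\delta .
\]
Moreover, $|\chi(\mu)|\le(\frac{16}3k^2\mu^2)^k\le\delta$ and
$|\mu|\sum_j|c_j|\phi_j\le2h\Gamma\le1/4$. Adding the two estimates proves the claim.
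\end{proof}

Put
\[
 Q(\mu,s)=\prod_{j=1}^k(\mu^2-a_j^2)(\mu^2-\nu_j^2),\qquad P(\mu,s)=F(\mu,s)Q(\mu,s).
\]
Both are real polynomials in $\mu$ and $s^2$. They are monic in $\mu$, of degrees
$4k$ and $4k+1$. In the next lemma a prime denotes deletion of the first row and
column.

\begin{lemma}\label{lem:real}
There are a real symmetric $T$ and a real skew-symmetric $S$, of order $4k+1$ and
depending only on $k$ and $\rho$, such that for all real $s$
\[
 \det(\mu I-T-\ii sS)=P(\mu,s),\qquad \det(\mu I-T'-\ii sS')=Q(\mu,s),
\]
and $\|T+\ii sS\|\le\frac32\sqrt{1+s^2}$.
\end{lemma}

To prove it we need the polynomial spectral factorization theorem
\cite{callier,youla}: \emph{if a real square matrix polynomial $\Phi$ satisfies
$\Phi(-z)^T=\Phi(z)$ and $\det\Phi\not\equiv0$, and is positive semidefinite on the
imaginary axis, then $\Phi(z)=W(-z)^TW(z)$ for a real square matrix polynomial $W$
with $\det W(z)\ne0$ for $\operatorname{Re}z>0$.}

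\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $s\ne0$ be real. By \eqref{pf}, $P(\cdot,s)$ is the characteristic polynomial of
the symmetric arrowhead matrix with diagonal $(-h,t_1,\dots,t_{4k})$ and border
$(\sqrt{w_l})_l$. Its zeros $\theta_0,\dots,\theta_{4k}$ are therefore real and
distinct, with
\begin{equation}\label{zeros}
 |\theta_l|\le\tfrac32\sqrt{1+s^2},
\end{equation}
and $Q/P=1/F=\sum_l\pi_l/(\mu-\theta_l)$ with $\pi_l=1/\partial_\mu F(\theta_l,s)>0$.
Expand $Q/P=\sum_{j\ge0}m_j\mu^{-j-1}$ at infinity. Then $m_0=1$ and
$m_j=\sum_l\pi_l\theta_l^j$. Because $P$ is monic, each $m_j$ is a real polynomial in
$s^2$.

Let $\Phi=[m_{i+j}]_{i,j=0}^{4k}$, and let $Z$ be the matrix of multiplication by
$\mu$ modulo $P$ in the basis $1,\mu,\dots,\mu^{4k}$. The moment formula shows that
\begin{equation}\label{hankel}
 \Phi\succ0,\qquad \Phi Z=Z^T\Phi,\qquad e_1^T\Phi Z^je_1=m_j\quad(j\ge0).
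\end{equation}
Regard $\Phi$ and $Z$ as real even matrix polynomials in $z=\ii s$. The two
identities in \eqref{hankel} then hold for all complex $z$. Factor
$\Phi(z)=W(-z)^TW(z)$ as above and put $Y(z)=W(z)Z(z)W(z)^{-1}$. Since
$W(-z)^T=\Phi(z)W(z)^{-1}$,
\[
 Y(-z)^T=W(z)\Phi(z)^{-1}Z(z)^T\Phi(z)W(z)^{-1}=Y(z).
\]
The real rational matrix $Y$ has no poles with $\operatorname{Re}z>0$, and by this
symmetry it has none with $\operatorname{Re}z<0$. At all but finitely many points of
the imaginary axis, $Y(\ii s)$ is Hermitian with characteristic polynomial
$P(\cdot,s)$. By \eqref{zeros} its norm there is at most $\frac32\sqrt{1+s^2}$. Thus
$Y$ has no finite poles and grows at most linearly along the axis. Consequently
$Y(z)=T+zS$ with $T$ real symmetric and $S$ real skew-symmetric.

The polynomial vector $W(z)e_1$ has squared norm $m_0=1$ on the imaginary axis, so it
is a constant real unit vector. After multiplying $W$ on the left by an orthogonal
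matrix we may assume that it equals $e_1$. Then
$e_1^TY^je_1=e_1^TW(-z)^TW(z)Z^je_1=m_j$, that is, $e_1^T(\mu I-Y)^{-1}e_1=Q/P$.
Cramer's rule gives the second determinant. The excluded values of $s$ follow by
continuity.
\end{proof}

We can now define the formulation:
\begin{equation}\label{H}
 H=H(A,B)=\omega\,T\otimes I_L+S\otimes D+\eta\,e_1e_1^T\otimes E .
\end{equation}
It is real symmetric, because $S$ and $D$ are both skew-symmetric. Its order is
$(4k+1)L$, and its blocks are scalar multiples of $I$, $A$, $B$, $A^T$ and $B^T$.

\subsection{The accuracy of generalized singular values}

Partition $H/\omega=\left[\begin{smallmatrix}H_{11}&H_{21}^T\\H_{21}&H_{22}
\end{smallmatrix}\right]$ with $H_{11}$ of order $L$.

\begin{lemma}\label{lem:schur}
Let $(A,B)\in\Pk$. Then $\|H\|\le2$, and $H_{22}$ has $2kL$ eigenvalues at most $-4h$
and $2kL$ eigenvalues at least $4h$. For $|\mu|\le2h$, the matrix
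$\Psi=(H_{22}-\mu I)^{-1}H_{21}$ satisfies $\|\Psi\|^2\le3$, and
\begin{equation}\label{schur}
 H_{11}-\mu I-H_{21}^T\Psi=h\big(G-f(\mu)I-\Delta(\mu)\big)
\end{equation}
with $\Delta(\mu)$ symmetric and $\|\Delta(\mu)\|\le\delta$.
\end{lemma}

\begin{proof}
Write $D/\omega=O\diag(\ii s_1,\dots,\ii s_L)O^*$ with $O$ unitary. By \eqref{class}
and \eqref{par}, each $s_l$ is zero or satisfies $2k/\rho\le|s_l|\le1/\omega$. The
similarity $I\otimes O$ splits $T\otimes I+S\otimes D/\omega$ into the matrices
$T+\ii s_lS$. Hence $\|H\|\le\frac32\sqrt{1+\omega^2}+\eta\le2$. By
Lemma~\ref{lem:real}, the eigenvalues of $H_{22}$ are the numbers $\pm a_j$ and
$\pm\nu_j(s_l)$, whose moduli are at least $1/(2k)\ge4h$.

Let $b(s)$ be the first column of $T+\ii sS$ without its first entry. A Schur
complement is a ratio of determinants, so
\begin{equation}\label{scalar}
 T_{11}-\mu-b(s)^*(T'+\ii sS'-\mu I)^{-1}b(s)=-F(\mu,s).
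\end{equation}
Differentiating gives $\|(T'+\ii sS'-\mu I)^{-1}b(s)\|^2=\partial_\mu F-1\le3$, which
bounds $\Psi$. The left-hand side of \eqref{schur} equals
$hE-O\diag(F(\mu,s_l))O^*$, and Lemma~\ref{lem:F}(iii) completes the proof.
\end{proof}

Define the recovery function by $\varphi(t)=f(t/\omega)$ for $|t|\le2\eta$, and extend
it continuously by constants outside this interval. By Lemma~\ref{lem:F}(ii),
$\varphi$ is nondecreasing and has Lipschitz constant at most
$19/(9\eta)\le34k^2\kappa/\rho^2$.

\begin{theorem}\label{thm:values}
Let $(A,B)\in\Pk$. The matrix $H$ has exactly $L$ eigenvalues in $(-4\eta,4\eta)$, and
they satisfy
\begin{equation}\label{spec}
 |\varphi(\lambda_{2kL+j}(H))-\lambda_j(G)|\le\delta,\qquad j=1,\dots,L .
\end{equation}
Let $\widehat H$ be symmetric with $\|\widehat H-H\|\le\epsilon$, and put
$\widehat\alpha_i=\varphi(\lambda_{2kL+m+p-n+i}(\widehat H))$. Then
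\begin{equation}\label{err}
 |\widehat\alpha_i-\alpha_i|\le\Big(\frac{\rho^2}3\Big)^k
 +\frac{34k^2}{\rho^2}\,\kappa\epsilon,\qquad i=1,\dots,n .
\end{equation}
In particular, if $0<\kappa\epsilon<1$ and
$\rho^2=\min\{1,3(\kappa\epsilon)^{1/(k+1)}\}$, then
\begin{equation}\label{errk}
 |\widehat\alpha_i-\alpha_i|\le35k^2(\kappa\epsilon)^{k/(k+1)} .
\end{equation}
For $\rho=1$ and $k=\lceil\log_3(1/(\kappa\epsilon))\rceil$, the error is at most
$35k^2\kappa\epsilon$.
\end{theorem}

\begin{proof}
By interlacing with $H_{22}$, the $2kL$ smallest eigenvalues of $H$ are at most
$-4\eta$ and the $2kL$ largest are at least $4\eta$. The function $f$ is odd and
increasing on $[-2h,2h]$, with $f(2h)\ge2$. As $\|G\|\le1$ and $\delta\le1/3$, there
are $\mu_\pm\in(-2h,2h)$ with $f(\mu_\pm)=\lambda_j(G)\pm\delta$.

At $\mu=\mu_+$ the $j$th eigenvalue of \eqref{schur} is nonpositive. By the additivity
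of inertia, $H/\omega-\mu_+I$ has at least $2kL+j$ nonpositive eigenvalues. At
$\mu=\mu_-$ the $j$th eigenvalue of \eqref{schur} is nonnegative, so $H/\omega-\mu_-I$
has fewer than $2kL+j$ negative eigenvalues. Hence
$\mu_-\le\lambda_{2kL+j}(H)/\omega\le\mu_+$, which proves \eqref{spec}.

Lemma~\ref{lem:G} gives $\lambda_{m+p-n+i}(G)=\alpha_i$. Weyl's inequality and the
Lipschitz bound on $\varphi$ then yield \eqref{err}. Put
$t=(\kappa\epsilon)^{1/(k+1)}<1$. If $t\le1/3$, the right-hand side of \eqref{err} is
$(1+34k^2/3)t^k$. If $t>1/3$, it is $3^{-k}+34k^2t^{k+1}\le35k^2t^k$. This proves
\eqref{errk}. The last claim follows from \eqref{err} and $3^{-k}\le\kappa\epsilon$.
\end{proof}

The bounds hold for all $i$ at once. They need no gap between the $\sigma_i$, and they
are not first order estimates. By \eqref{spec} and Lemma~\ref{lem:G}, the other
eigenvalues of $H$ in the window are accounted for by $-\alpha_i$, $0$ and $\pm1$, much
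as in the Jordan--Wielandt matrix.

To pass to the chordal metric, clip $\widehat\alpha_i$ to $[0,1]$ and write
$\alpha_i=\sin\theta$ and $\widehat\alpha_i=\sin\widehat\theta$ with angles in
$[0,\pi/2]$. The chordal distance between $\sigma_i=\tan\theta$ and $\tan\widehat\theta$
is $|\sin(\theta-\widehat\theta)|$. If $\sigma_i\le1$, then
$(\theta+\widehat\theta)/2\le3\pi/8$, and this distance is at most
$|\widehat\alpha_i-\alpha_i|/\cos(3\pi/8)\le3|\widehat\alpha_i-\alpha_i|$. For
$\sigma_i\ge1$ the same argument applies to $H(B,A)$, which approximates the $\beta_i$.

\section{The accuracy of generalized singular vectors}\label{sec:vectors}

Let $(\widehat t,\widehat z)$ be an approximate eigenpair of $H$ with
$|\widehat t|\le2\eta$, and put $\mu=\widehat t/\omega$. Write the first $L$ entries of
$\widehat z$ as $y=(\widehat u;\widehat v;y')$ with $\widehat u\in\R^m$ and
$\widehat v\in\R^p$. These are our approximations to the directions of the left vectors.

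By \eqref{ystar}, the right vector could be found from $y$ by solving a least squares
problem with $C$. This is unnecessary, since the other blocks of $\widehat z$ already
contain it. With $b(0)$ as in \eqref{scalar}, define
\[
 \psi=\begin{bmatrix}1\\-(T'-\mu I)^{-1}b(0)\end{bmatrix}\in\R^{4k+1},\qquad
 w=(\psi^TS\otimes I_L)\,\widehat z ,
\]
and let $\widehat x$ consist of the last $n$ entries of $w$. The small system defining
$\psi$ does not involve $A$ or $B$.

\begin{theorem}\label{thm:vectors}
Let $(A,B)\in\Pk$ and $\sigma_i\le1$, and suppose that
\[
 \gamma=\min\Big\{\alpha_i,\ 1-\alpha_i,\ \min_{j\ne i}|\alpha_j-\alpha_i|\Big\}>0 .
\]
Assume that $\|\widehat z\|=1$, $\|H\widehat z-\widehat t\,\widehat z\|\le\epsilon$ and
$|\varphi(\widehat t)-\alpha_i|\le\gamma/2$. Then
\begin{equation}\label{vec}
 \max\big\{\sin\angle(\widehat u,u_i),\ \sin\angle(\widehat v,v_i),\
 \sin\angle(C\widehat x,Cx_i)\big\}\le\frac{6\zeta}\gamma,\qquad
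 \zeta=\delta+\frac{128k^2}{\rho^2}\,\kappa\epsilon .
\end{equation}
Moreover, $\sin\angle(\widehat x,x_i)\le6\kappa\zeta/(\gamma\|x_i\|)$.
\end{theorem}

\begin{proof}
Put $\widehat\alpha=\varphi(\widehat t)$. Then $|\widehat\alpha|\le1$, which forces
$|\mu|\le h$. With $\xi=\epsilon/\eta$ we have $\zeta=\delta+8\xi$. We may assume
$\xi\le1$, since otherwise \eqref{vec} is trivial.

The residual $q=(H/\omega-\mu I)\widehat z$ has norm at most $h\xi$. Partition it as
$(q_1;q_2)$ conformally with $H$. Block elimination and \eqref{schur} give
\[
 \widehat z=\begin{bmatrix}I\\-\Psi\end{bmatrix}y
 +\begin{bmatrix}0\\(H_{22}-\mu I)^{-1}q_2\end{bmatrix},\qquad
 h\big(G-\widehat\alpha I-\Delta(\mu)\big)y=q_1-\Psi^Tq_2 .
\]
By Lemma~\ref{lem:schur}, $\|[I,-\Psi^T]\|\le2$ and $\|(H_{22}-\mu I)^{-1}\|\le1/(2h)$.
The first relation yields $1\le2\|y\|+\xi/2$, so $\|y\|\ge1/4$. The second then yields
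\begin{equation}\label{resG}
 \|(G-\widehat\alpha I)y\|\le\delta\|y\|+2\xi\le\zeta\|y\| .
\end{equation}
By Lemma~\ref{lem:G}, all eigenvalues of $G$ other than the simple eigenvalue $\alpha_i$
are at distance at least $\gamma/2$ from $\widehat\alpha$. Hence
$\sin\angle(y,y_i)\le2\zeta/\gamma$. Let $ty$ be the orthogonal projection of $y_i$ onto
the span of $y$, so that
\begin{equation}\label{proj}
 \|y_i-ty\|\le2\zeta/\gamma,\qquad \|ty\|\le1 .
\end{equation}
Since $\alpha_i\le1/\sqrt2$, both nonzero blocks of $y_i$ in \eqref{ystar} have norm
greater than $1/3$. Restricting \eqref{proj} to these blocks, as in
\cite[Lemma~3.1]{hj}, proves the bounds for $\widehat u$ and $\widehat v$.

For $\widehat x$, relation \eqref{scalar} at $s=0$ gives
$(T-\mu I)\psi=-h(1+\widehat\alpha)e_1$ and $\|\psi\|^2=\partial_\mu F(\mu,0)\le4$.
Multiplying the definition of $q$ by $h^{-1}\psi^T\otimes I_L$, we obtain
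\[
 h^{-1}(\psi^T\otimes I_L)q=-(1+\widehat\alpha)y+\eta^{-1}Dw+Ey .
\]
As $(1+\widehat\alpha)I-E=(I-\Pi)-(G-\widehat\alpha I)$, it follows from \eqref{resG} that
\[
 \|\eta^{-1}Dw-(I-\Pi)y\|\le\zeta\|y\|+2\xi\le2\zeta\|y\| .
\]
The first $m+p$ entries of $Dw$ form $C\widehat x$. Using \eqref{ystar}, \eqref{proj} and
$\gamma\le1/2$, we get
\[
 \Big\|\sqrt{(1+\alpha_i)/2}\;Cx_i-t\eta^{-1}C\widehat x\Big\|
 \le\frac{2\zeta}\gamma+2\zeta\le\frac{3\zeta}\gamma .
\]
Since $\|Cx_i\|=1$, this gives $\sin\angle(C\widehat x,Cx_i)\le3\sqrt2\,\zeta/\gamma$.
The last assertion follows from $\|x\|\le\kappa\|Cx\|$ for all $x$.
\end{proof}

For $\rho=1$ and $k=\lceil\log_3(1/(\kappa\epsilon))\rceil$ we have
$\zeta\le129k^2\kappa\epsilon$. Neither $\|A^\dagger\|$ nor $\|B^\dagger\|$ appears. The
factor $\kappa/\gamma$ is inherent in the problem. Indeed, for $B=\kappa^{-1}I$ the $u_i$
are singular vectors of $A$, and the relevant gaps between its singular values are of
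order $\gamma/\kappa$.

\section{The least order of a formulation}\label{sec:lower}

We first explain why the cross products in \eqref{aug}, or else an approximation error,
cannot be avoided.

\begin{proposition}\label{prop:exact}
Let $\kappa>1$, and let $K(A,B)$ and $M(A,B)$ be Hermitian matrices of a fixed order,
affine in $(A,B)$, with $M$ positive definite on $\Pk$. There is no injective function
$\theta$ such that $\theta(\alpha_1)$ is an eigenvalue of $(K,M)$ for every pair in $\Pk$.
\end{proposition}

\begin{proof}
Since $\Pk=-\Pk$, the matrix $M(0,0)=\frac12(M(A,B)+M(-A,-B))$ is positive definite. For
$\alpha\in[0,1]$, consider the pairs
\begin{equation}\label{test}
 A=s\alpha\begin{bmatrix}I_n\\0\end{bmatrix},\qquad
 B=s\sqrt{1-\alpha^2}\begin{bmatrix}I_n\\0\end{bmatrix}.
\end{equation}
For $s\in[1/\kappa,1]$ they lie in $\Pk$ and have $\alpha_1=\dots=\alpha_n=\alpha$. If
$\theta$ existed, the polynomial $s\mapsto\det(K-\theta(\alpha)M)$ would vanish on this
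interval, and hence at $s=0$. The definite pencil $(K(0,0),M(0,0))$ would then have
infinitely many eigenvalues.
\end{proof}

We now make this quantitative. A \emph{standard formulation} of order $N$ consists of
\begin{itemize}
\item a Hermitian matrix $H(A,B)$ of order $N$, affine in $(A,B)$ and normalized by
 $\|H\|\le2$ on $\Pk$;
\item a monotone function $\varphi:\R\to\R$;
\item $n$ distinct indices $j_1,\dots,j_n$.
\end{itemize}
These may depend on $m,p,n,\kappa$ and $\epsilon$, and no sparsity or block structure is
required. The formulation has \emph{accuracy $\tau>0$ at level $\epsilon$} if
$|\varphi(\lambda_{j_i}(\widehat H))-\alpha_i|\le\tau$ for all $i$, all pairs in $\Pk$ with
$\sigma_n\le1$, and all Hermitian $\widehat H$ with $\|\widehat H-H(A,B)\|\le\epsilon$. The
matrix \eqref{H}, with the function and indices of Theorem~\ref{thm:values}, is a standard
formulation.

\begin{theorem}\label{thm:lower}
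Let $\kappa\ge2$ and $0<\kappa\epsilon\le1$. If a standard formulation of order $N$ has
accuracy $\tau$ at level $\epsilon$, then
\[
 \tau\ge\frac1{1600}\,(\kappa\epsilon)^{N/(N+n)} .
\]
\end{theorem}

\begin{proof}
We may assume $\tau\le1/30$. Consider \eqref{test} with $s=2t/\kappa$ and $t\in[\frac12,1]$.
These pairs lie in $\Pk$. Since $\Pk=-\Pk$, the linear part of $H$ has norm at most $2$ at
the pair \eqref{test} with $s=1$. We can therefore write
\[
 \tfrac\kappa4H=M_0+tM_\alpha,\qquad \|M_\alpha\|\le1,
\]
with $M_0$ independent of $\alpha$.

Let $R=\lfloor1/(3\sqrt2\,\tau)\rfloor-1$, so that $R\ge1/(6\tau)$. The values
$\alpha=3l\tau$, $l=0,\dots,R+1$, do not exceed $1/\sqrt2$. By monotonicity, the sets
\[
 J_l=\{\mu:|\varphi(4\mu/\kappa)-3l\tau|\le\tau\}
\]
are disjoint intervals, arranged on the line monotonically in $l$. Take for $\widehat H-H$
all real multiples of $I$ of norm at most $\epsilon$. This shows that $J_l$ contains the
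$(\kappa\epsilon/4)$-neighborhood of $\lambda_{j_i}(M_0+tM_{3l\tau})$ for every $i$ and every
$t\in[\frac12,1]$.

By Weyl's inequality, each $J_l$ meets the interval of length $2$ centered at
$\lambda_{j_1}(M_0)$. Hence $J_1,\dots,J_R$ lie inside that interval, and at least $R/2$ of
them have length at most $4/R\le24\tau$. Let $\mathcal U$ be the union of these short
intervals, and let $2b$ be its measure. Each has length at least $\kappa\epsilon/2$, so
\begin{equation}\label{meas}
 \frac{\kappa\epsilon}{48\tau}\le b\le1 .
\end{equation}

Fix $\mu$ in a short interval $J_l$, not an eigenvalue of $M_0$. Put
$d_j=|\lambda_j(M_0)-\mu|$ and $\pi(t)=\det(M_0+tM_{3l\tau}-\mu I)$. For $t\in[\frac12,1]$,
the $j$th eigenvalue of the matrix in this determinant has modulus at most $1+d_j$. For
$j=j_1,\dots,j_n$ it has modulus at most $24\tau$. Thus
\[
 |\pi(t)|\le(24\tau)^n\prod_{j=1}^N(1+d_j),\qquad t\in[\tfrac12,1].
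\]
The real polynomial $\pi$ has degree at most $N$. The extremal property of the Chebyshev
polynomials gives $|\pi(0)|\le(3+2\sqrt2)^N\max_{[1/2,1]}|\pi|$. As $|\pi(0)|=\prod_jd_j$, we
conclude that
\begin{equation}\label{logineq}
 0\le n\log(24\tau)+N\log6+\sum_{j=1}^N\log\Big(1+\frac1{|\lambda_j(M_0)-\mu|}\Big)
\end{equation}
for almost every $\mu\in\mathcal U$.

Now average over $\mathcal U$. Among sets of measure $2b$, the mean of the $j$th term of the
sum is largest on the interval centered at $\lambda_j(M_0)$. It is therefore at most
$b^{-1}\int_0^b\log(2/x)\,dx=\log(2\mathrm e/b)$. By \eqref{meas} and \eqref{logineq},
\[
 1\le(24\tau)^n\Big(\frac{576\,\mathrm e\,\tau}{\kappa\epsilon}\Big)^N
 \le\frac{(1600\tau)^{N+n}}{(\kappa\epsilon)^N},
\]
which is the assertion.
\end{proof}

Theorems~\ref{thm:values} and \ref{thm:lower} describe the same trade-off. With $k$ copies of
the data, a fraction of order $1/k$ of the attainable digits is lost, apart from the factor
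$k^2$. The two bounds match in the following sense.

\begin{corollary}\label{cor:order}
Let $\kappa\ge2$, $\ell=\log(1/(\kappa\epsilon))\ge5$ and
$15\ell^3\le\Lambda\le\mathrm e^{\ell/4}$. The least order $N_*$ of a standard formulation with
accuracy $\Lambda\kappa\epsilon$ at level $\epsilon$ satisfies
\[
 \frac n4\cdot\frac{\ell}{\log\Lambda}\le N_*\le13(m+p+n)\cdot\frac{\ell}{\log\Lambda}.
\]
\end{corollary}

\begin{proof}
Put $x=\ell/\log\Lambda\ge4$, and note that $\Lambda\ge1600$. Theorem~\ref{thm:lower} gives
$N_*+n\ge n\ell/\log(1600\Lambda)\ge nx/2$, whence $N_*\ge nx/4$. For the upper bound take
$k=\lfloor3x\rfloor$ in \eqref{errk}. Then $\mathrm e^{\ell/(k+1)}\le\Lambda^{1/3}$ and
$35k^2\le6\ell^2\le\Lambda^{2/3}$, so the error is at most $\Lambda\kappa\epsilon$. Finally,
$4k+1\le13x$.
\end{proof}

\section{Symmetric definite matrix pairs}\label{sec:pencil}

The same phenomenon occurs for a general definite pencil, where no factor of the positive
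definite matrix is given. The construction below uses Newman's rational approximation
\cite{newman}. It is in the spirit of optimal finite difference grids \cite{idk} and of
Kaplan's use of an extra dimension for lattice fermions \cite{kaplan}. The notation of this
section is independent of Section~\ref{sec:values}.

Given $\kappa\ge1$ and an integer $d\ge1$, put $R=\lceil2\log_2\kappa\rceil+1$, $k=dR$,
$a_l=2^l/\kappa$ and
\[
 \Theta(t)=2d\sum_{l=0}^{R-1}\arctan\frac t{a_l},\qquad
 \omega=\frac1{\Theta'(0)}\in\Big[\frac1{4d\kappa},\frac1{2d\kappa}\Big].
\]
For $j=1,\dots,k$, let $t_j>0$ solve $\Theta(t_j)=(j-\frac12)\pi$. Define $b\in\R^k$ by
$b_j=t_j^{-1}(2\omega/\Theta'(t_j))^{1/2}$, and let $\Omega=\diag(\omega/t_j)$.

\begin{theorem}\label{thm:pencil}
Let $K,M\in\R^{n\times n}$ be symmetric with $\|K\|\le1$ and $\kappa^{-1}I\preceq M\preceq I$,
and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(K,M)$. The symmetric matrix
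\[
 \mathcal H=\begin{bmatrix}bb^T\otimes K&\Omega\otimes M&0\\
 \Omega\otimes M&0&\omega I\\0&\omega I&0\end{bmatrix}
\]
of order $3kn$ has norm at most $2$. Its spectrum consists of $kn$ eigenvalues at most
$-\omega$, $kn$ eigenvalues at least $\omega$, $(k-1)n$ zeros, and $n$ numbers
\[
 \frac{\omega\widetilde\lambda_i}{(1+\widetilde\lambda_i^2)^{1/2}}\qquad\text{with}\qquad
 |\widetilde\lambda_i-\lambda_i|\le2\cdot9^{-d}|\lambda_i| .
\]
\end{theorem}

\begin{proof}
Let
\[
 \upsilon(s)=\prod_{l=0}^{R-1}\Big(\frac{a_l-s}{a_l+s}\Big)^{2d},\qquad
 \varrho(s)=\frac1s\cdot\frac{1-\upsilon(s)}{1+\upsilon(s)} .
\]
Every $s\in[1/\kappa,2\kappa]$ lies in some $[a_l,2a_l]$. Hence $0\le\upsilon(s)\le9^{-d}$ and
\begin{equation}\label{newm}
 1-2\cdot9^{-d}\le s\varrho(s)\le1,\qquad s\in[1/\kappa,2\kappa].
\end{equation}
The function $\varrho$ is even and rational of type $(2k-2,2k)$, and
$\varrho(\ii t)=t^{-1}\tan\Theta(t)$. Its poles are therefore $\pm\ii t_j$, and comparing
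residues gives
\[
 \omega\varrho(s)=\sum_{j=1}^k\frac{b_j^2}{1+s^2/t_j^2}.
\]
Setting $s=0$ shows that $\|b\|=1$. Also $\pi/2=\Theta(t_1)\le t_1/\omega$, so
$\|\Omega\|\le2/\pi$. Thus $\|\mathcal H\|\le1+(4/\pi^2+\omega^2)^{1/2}\le2$.

The trailing block of order $2kn$ has the eigenvalues $\pm\omega$, each $kn$ times. By
interlacing, $\mathcal H$ has at least $kn$ eigenvalues at most $-\omega$ and at least $kn$
eigenvalues at least $\omega$. Let $\mu=\omega\sin\theta$ with $0<\theta\le\arctan\kappa$. The
Schur complement of the trailing block in $\mathcal H-\mu I$ is
\[
 bb^T\otimes K-\mu W,\qquad
 W=\diag\Big(I+\frac{M^2}{t_j^2\cos^2\theta}\Big)_{j=1}^k\succ0 .
\]
It is congruent to $YKY^T-\mu I$, where $Y=W^{-1/2}(b\otimes I)$. We have
\[
 Y^TY=\omega\varrho(M/\cos\theta)=\omega\cos\theta\;M^{-1}V,\qquad
 V=\frac M{\cos\theta}\,\varrho\Big(\frac M{\cos\theta}\Big).
\]
The matrix $V$ commutes with $M$. Since $\cos\theta\ge1/(2\kappa)$, relation \eqref{newm} places
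its eigenvalues in $[1-2\cdot9^{-d},1]$. Apart from $(k-1)n$ zeros, $YKY^T$ has the eigenvalues
of $\omega\cos\theta\;V^{1/2}M^{-1/2}KM^{-1/2}V^{1/2}$. By Ostrowski's theorem on congruences
\cite[Theorem~4.5.9]{horn}, these are $\omega\cos\theta\;\pi_i(\theta)\lambda_i$ with
$\pi_i(\theta)\in[1-2\cdot9^{-d},1]$. Additivity of inertia now shows that the number of
eigenvalues of $\mathcal H$ greater than $\omega\sin\theta$ is
\begin{equation}\label{count}
 kn+\#\{i:\pi_i(\theta)\lambda_i>\tan\theta\}.
\end{equation}

Let $\lambda_i>0$, and note that $\lambda_i\le\kappa$. The count \eqref{count} is at most
$kn+n-i$ when $\tan\theta=\lambda_i$. It is at least $kn+n-i+1$ when
$\tan\theta<(1-2\cdot9^{-d})\lambda_i$. Hence $\lambda_{2kn-n+i}(\mathcal H)$ has the stated
form. Letting $\theta\to0$ shows that these and the $kn$ largest eigenvalues are all the
positive ones. Replacing $K$ by $-K$ turns $\mathcal H$ into a matrix similar to $-\mathcal H$,
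via $\diag(I,-I,I)$, which settles the negative eigenvalues. All remaining eigenvalues are zero.
\end{proof}

A symmetric backward error $\epsilon$ changes the eigenvalues of $\mathcal H/\omega$ by at most
$4d\kappa\epsilon$. For small $d\kappa\epsilon$, the $\lambda_i$ with $|\lambda_i|\le1$ are thus
recovered with error $\mathcal O(9^{-d}+d\kappa\epsilon)$. For comparison, a perturbation of $K$
of norm $\epsilon$ can move them by $\kappa\epsilon$. Theorem~\ref{thm:pencil} does not replace
Theorem~\ref{thm:values}: applied to \eqref{aug}, it would bring back $\|B^\dagger\|^2$ or
$\|A^\dagger\|^2$.

\section{Practical choice strategies}\label{sec:choice}

The matrices $T$ and $S$ do not depend on the data. They can be computed once, in extended
precision, from the spectral factorization in Lemma~\ref{lem:real}. Rounding them to working
precision $\epsilon_{\rm mach}$ perturbs $H$ by $\mathcal O(\sqrt k\,\epsilon_{\rm mach})$, which
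can be included in $\epsilon$. An orthogonal similarity fixing $e_1$ makes $S$ tridiagonal. Then
$H$ has $\mathcal O(k\operatorname{nnz}(C)+k^2L)$ nonzero entries. A product with $H$ needs $4k+1$
products with each of $C$ and $C^T$, and $\mathcal O(k^2L)$ further operations.

After scaling the pair so that $\|C\|\le1$, one needs an upper bound $\kappa$ for
$1/\sigma_{\min}(C)$. An overestimate is allowed and enters the error bounds linearly. Our results
suggest the following choices.
\begin{itemize}
\item If the wanted $\sigma_i$ are at most $1$, use $H(A,B)$, and otherwise use $H(B,A)$. The
 condition numbers of $A$ and $B$ need not be compared.
\item For the smallest error bound up to a constant factor, take $\rho=1$ and
 $k=\lceil\log_3(1/(\kappa\epsilon))\rceil$. If the order is limited, fix $k$ and choose $\rho$ as
 in \eqref{errk}.
\item If $A$ or $B$ is well conditioned, the appropriate pencil in \eqref{aug} is much smaller and is
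 already adequate \cite{hj}. The bound $k^2\kappa\epsilon$ improves on $\kappa^2\epsilon$ only when
 $\kappa$ is large compared with $k^2$.
\end{itemize}
The symmetric Lanczos method applies to $H$ with no inner iterations. However, the wanted eigenvalues
are interior and their gaps are of order $\eta\gamma$. We make no claim that this is faster than
existing methods, and we report no numerical experiments.

\section{Conclusions}\label{sec:concl}

Given bounds on the singular values of the stacked matrix, the GSVD of $(A,B)$ can be obtained, up to
an exponentially small error, from standard symmetric eigenvalue problems that are affine in $A$ and
$B$. One matrix serves $\sigma\le1$ and another serves $\sigma\ge1$. With logarithmically many copies
of the data, the values attain the worst-case accuracy that the data permit, up to a squared
logarithm. The same holds for the vectors of separated components. Within the class of
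Section~\ref{sec:lower} the enlargement is necessary, and for $m,p=\mathcal O(n)$ our order is optimal
up to a constant factor in the range of Corollary~\ref{cor:order}. Symmetric definite pencils have a
similar formulation.

We have not determined whether the factor $k^2$ in Theorem~\ref{thm:values} can be replaced by a
constant, or whether the factor $\log\kappa$ in the order of $\mathcal H$ is necessary.

\end{document}
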